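# On Paging with Expensive Write-Backs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study paging with write-backs: a cache of $k$ pages serves reads and writes, a load costs 1, and storing a modified page costs $\omega\ge1$. With no limit on running time, the best randomized competitive ratio against an oblivious adversary is $\Theta(\log k\cdot\log(2+\omega/\log k))$ when $\omega$ is at most quasi-polynomial in $k$, and $\Theta(\sqrt k)$ when $\omega\ge2^{\sqrt k}$. For the remaining $\omega$ we determine it within a factor $O(\log k)$. In particular, a published $O(\log^2k)$ bound cannot hold for unrestricted costs. Off line, for large $\omega$, we give a randomized polynomial-time $(\ln\omega+O(\ln\ln\omega))$-approximation and show that the ratio $\ln\omega-O(\ln\ln\omega)$ is NP-hard to achieve.

## 1. INTRODUCTION

A cache or a register file exchanges data with memory in two directions. Missing values are loaded, and modified values are stored before they are discarded. A schedule can save stores by holding on to modified values, but it then has less room for the others and performs more loads.

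### 1.1. *Expensive Write-Backs*

Farach-Colton and Liberatore [7] identified this trade-off as the source of difficulty in local register allocation and in paging with write-backs. In their model a store costs as much as a load, so only a constant factor is at stake. In many memory technologies a store is far more expensive. We let it cost $\omega$ times as much as a load, and we ask how the difficulty grows with $\omega$, both off line and on line.

### 1.2. *Previous Work*

The off-line problem goes back to Horwitz, Karp, Miller, and Winograd [10]. For $\omega=1$, an NP-hardness proof by reduction from set cover and a 2-approximation appear in [7]. For general $\omega$, Beckmann, Gibbons, Haeupler, and McGuffey [3] proved Max-SNP-hardness and showed that ignoring stores gives the ratio $\omega+1$.

On line, the deterministic ratio is $\Theta(k)$ [2, 3], and the randomized ratio without writes is $\Theta(\log k)$ [8]. Whether a polylogarithmic ratio is possible with write-backs was asked in [3, 6]. Bansal, Naor, and Talmon [2] state an $O(\log^2k)$ bound for arbitrary costs. Through on-line set cover, they also prove an $\Omega(\log^2k)$ lower bound for polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

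Two recent preprints give unconditional lower bounds for randomized on-line set cover with $m$ sets and $n$ elements. Doron-Arad and Naor [4] prove $\Omega(\sqrt m)$, against a known upper bound of $O(\sqrt m\log m)$. Levin [13] proves $\Omega(\log m\log n/(\log\log m+\log\log n))$ for $\log^2n\le m\le2^n$.

### 1.3. *New Results*

Let $R(k,\omega)$ be the optimal randomized competitive ratio when every load costs 1 and every store costs $\omega$. We prove that

$$R(k,\omega)=O\left(\min\left\{\sqrt k,\ \log k\cdot\log\left(2+\frac{\omega}{\log k}\right)\right\}\right). \tag{1}$$

We prove a matching lower bound for $\omega\le2^{(\log k)^A}$, where $A$ is any constant, and for $\omega\ge2^{\sqrt k}$. In between, our bounds differ by a factor $O(\log k)$. Thus write-backs leave the order of the classical ratio unchanged up to $\omega=\log k$. They raise it to $\log^2k$ at $\omega=k$, and eventually to $\sqrt k$, but no further. The algorithm for the second term of (1) is efficient. The one for the first term is not.

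The question of [3, 6] therefore has a negative answer for unrestricted costs, and the $O(\log^2k)$ bound of [2] cannot hold independently of the costs. This particular consequence can also be obtained by combining [4] or [13] with the reduction from set cover. We prove it from scratch because it conflicts with a published statement. The upper bounds in (1), and the lower bound without doubly logarithmic losses, require new arguments.

We also treat page-dependent costs, provided each page's store cost is at most $\omega$ times its load cost. On line, we obtain the ratio $O(\log k\log(2\omega))$, which recovers $O(\log^2k)$ for polynomial $\omega$. Off line, we replace $\omega+1$ by $\ln\omega+O(\ln\ln\omega)$ and show that the leading term is optimal. The off-line result concerns large $\omega$ and does not improve the ratio 2 at $\omega=1$.

### 1.4. *Contents*

Section 2 gives the model and the known results that we use. Section 3 contains the lower bounds, and Section 4 the algorithms.

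## 2. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. Notation introduced after this section is local to its subsection.

### 2.1. *Write-Back Paging*

There are $M$ pages and an initially empty cache with $k\ge2$ slots. Each request $\sigma_t$ reads or writes one page. In step $t$, a schedule may load, store, and evict pages. It then serves $\sigma_t$, whose page must be in the cache. A page is *dirty* from a write until its next store, and *clean* otherwise. Only clean pages can be evicted, so absent pages are clean.

A load costs 1 and a store costs $\omega\ge1$. Stores can be postponed until eviction, and the numbers of loads and evictions differ by at most $k$. Up to an additive constant, this is therefore the model of [2, 3], with cost 1 for a clean eviction and $\omega+1$ for a dirty one. In the *weighted* problem, which appears only in Section 4.1, page $p$ has load cost $\ell_p>0$ and store cost $s_p\in[0,\omega\ell_p]$.

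Let OPT denote an optimal schedule as well as its cost. A randomized on-line algorithm is $c$-*competitive* if its expected cost on every fixed sequence is at most $c\cdot\mathrm{OPT}+a$, where $a$ does not depend on the sequence. We define $R(k,\omega)$ as the infimum of the $c$ that are achievable for every finite $M$.

### 2.2. *On-Line Hitting Set*

We use set cover in its dual form. Nonempty subsets of a set of *points*, called *challenges*, arrive one at a time. An algorithm buys points irrevocably. After each challenge, it must own a point of that challenge.

### 2.3. *Known Tools*

**FACT 1** [8]. *We have $R(k,\omega)\ge\ln k$, even without writes. If a sequence of reads can be served with $k'\le k$ slots and $n$ loads from some initial cache, then the marking algorithm with $k'$ slots makes $O((n+k)\log k)$ expected loads from any initial cache.*

**FACT 2** [1]. *Let weights $\ell_p>0$ be given. Let vectors $z(0),z(1),\dots$ with entries in $[0,1]$ and a constant sum arrive on line, with $z(0)$ integral. One can maintain on line random sets $B_t$ of size $\sum_pz_p(t)$ with $\Pr[p\in B_t]=z_p(t)$. The expected total weight of insertions is $O(\sum_{t,p}\ell_p|z_p(t)-z_p(t-1)|)$.*

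If the sum varies, the same holds with $|B_t|\ge\lfloor\sum_pz_p(t)\rfloor$. To see this, keep the sum constant with dummy coordinates of minimum weight, filled in order so that at most one is fractional.

**FACT 3** ([9]; see [5]). *For large $h$, there are $\exp(\Omega(\log^2h/\log\log h))$ pairs $u_i,v_i\in\mathbb Z_6^h$ with $\langle u_i,v_i\rangle=0$ and $\langle u_j,v_i\rangle\in\{1,3,4\}$ for $j\ne i$.*

By appending one coordinate, we may assume that $v_i\not\equiv0\pmod2$.

**FACT 4** [15]. *Let $\pi$ be a product measure on the subsets of $[m]$. For a nonempty family $\mathcal B$, put*

$$d(W,\mathcal B)=\sup_{\|\alpha\|_2\le1}\ \min_{W'\in\mathcal B}\sum_{e\in W\triangle W'}|\alpha_e|.$$

*Then $\pi(\mathcal B)\,\pi\{W:d(W,\mathcal B)\ge u\}\le e^{-u^2/4}$ for all $u\ge0$.*

**FACT 5** [16]. *For all large $B$, it is NP-hard to approximate minimum hitting set within $\ln B-O(\ln\ln B)$, even if each point lies in at most $B$ challenges.*

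## 3. HARDNESS OF WRITE-BACK PAGING

### 3.1. *The Reduction*

Our reduction adapts the one in [7, Section 3]. An on-line reduction of this kind is used in [2]. What matters is that the cache size depends only on the number of points, while $\omega$ absorbs the number of challenges.

Let the points be among the pages $[k]$, and take $M=k+1$. The *segment* for a list of challenges first writes each page once. Then, for each challenge $E$, it makes $\lceil\omega\rceil$ passes of reads over the pages outside $E$.

**LEMMA 3.1.**

(i) *From any schedule that pays $C$ on a segment, one can extract on line a hitting set of size at most $C/\omega$.*

(ii) *If the $n$ challenges have a hitting set of size $t$, the segment can be served from any full cache at cost at most $\omega(t+2)+n+2$.*

(iii) *Suppose a random list has at most $\omega t$ challenges and a hitting set of size at most $t$, where $t\ge1$ may depend on the list. If every on-line algorithm buys at least $\rho\,\mathbb E[t]$ points in expectation, then $R(k,\omega)\ge\rho/6$.*

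*Proof.* (i) Buy a point when the schedule stores it after its write. Suppose that no point of $E$ has been bought when the passes for $E$ end. Then all of $E$ was dirty, and hence cached, throughout these passes. Each pass therefore began with a page outside $E$ absent, and so caused a load. Buy any point of $E$ and charge it to these loads.

(ii) On a fault during the writes, evict a page already written in this segment if there is one. This takes at most two stores and two loads. Next, store the hitting set. Before each challenge $E$, use one load to make the absent page a member of the hitting set that lies in $E$.

(iii) Concatenate many independent segments. By (i), each costs an on-line algorithm at least $\rho\omega\,\mathbb E[t]$ in expectation. By (ii), each can be served off line for at most $6\omega t$. ∎

**THEOREM 3.2.** *For every large fixed $\omega$, it is NP-hard to approximate off-line write-back paging within $\ln\omega-O(\ln\ln\omega)$, where $k$ is part of the input.*

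*Proof.* Take an instance from Fact 5 with $B=\lfloor\omega/\ln\omega\rfloor$, $k$ points, and optimum $t$. It has at most $Bt$ challenges. We may assume $t\ge\ln\omega$, since exhaustive search is otherwise polynomial. Repeat its segment $k$ times. By Lemma 3.1(ii), and counting the $k$ initial loads,

$$\mathrm{OPT}\le k\omega t\,(1+6/\ln\omega).$$

By Lemma 3.1(i), the cheapest segment of a $\rho$-approximate schedule yields a hitting set of size at most $\rho t(1+6/\ln\omega)$. Finally, $\ln B=\ln\omega-O(\ln\ln\omega)$. ∎

### 3.2. *Very Expensive Stores*

**THEOREM 3.3.** $R(k,\omega)=\Omega(\min\{\sqrt k,\log\omega\})$.

The hitting set bound behind this theorem is covered by [13]; see also [4]. We give a short direct proof.

*Proof.* Let $t=\lfloor\min\{\sqrt k/16,\frac12\log\omega\}\rfloor$. We may assume $t\ge1$. Consider a complete binary tree with $2t$ levels. A *subtree at* $v$ is a connected set of nodes with top node $v$. There are at most $4^\ell$ subtrees at $v$ with $\ell$ nodes.

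Label the nodes independently and uniformly with points of $[256t^2]$. A given set of $\ell\le t^2$ nodes has fewer than $\ell/2$ distinct labels with probability at most $2^\ell256^{-\ell/2}=8^{-\ell}$. By the union bound, we can fix a labeling in which every subtree at the root with $\ell\le t^2$ nodes has at least $\ell/2$ labels.

Choose a uniform path $v_0,\dots,v_{2t-1}$ from the root to a leaf. Play rounds $j=0,\dots,t-1$. In round $j$, first present the label of $v_j$ as a singleton challenge. Then, for every subtree $B$ at $v_j$ with fewer than $t$ nodes, present the set of labels of the nodes outside $B$ whose parents are in $B$. The path leaves every such $B$, so its at most $2t$ labels hit all the challenges. There are at most $t4^t\le\omega t$ challenges.

After round $j$, some subtree $B_j$ at $v_j$ with exactly $t$ nodes has all its labels bought. Otherwise the maximal subtree at $v_j$ with bought labels would define a challenge that is not hit. We choose $B_j$ before $v_{j+1}$ is revealed.

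Remove from $B_j$ the node $v_{j+1}$ and its descendants. In expectation, at least $t/2$ nodes remain. These remainders are disjoint, and their union is a subtree at the root with at most $t^2$ nodes. Hence at least $t^2/4$ points are bought in expectation. Lemma 3.1(iii) gives $R(k,\omega)\ge t/48$. ∎

### 3.3. *Quasi-Polynomial Store Costs*

**THEOREM 3.4.** *There is an absolute constant $c>0$ such that, for every $A$, all sufficiently large $k$, and $1\le\omega\le2^{(\log k)^A}$,*

$$R(k,\omega)\ge c\log k\cdot\log(2+\omega/\log k).$$

We hide one point in each of many blocks. Every round pairs up the blocks and reveals a relation between the two hidden points of each pair. The identity underlying the private information retrieval scheme of Dvir and Gopi [5] supplies many independent relations. We also reveal a string one bit at a time to make old purchases useless, an idea from the Feige–Korman construction [12].

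*Proof.* By Fact 1, we may assume $\omega\ge4\log k$. Set

$$\lambda=\left\lfloor\tfrac12\log(\omega/\log k)\right\rfloor,\qquad b=\left\lfloor\tfrac12\log k\right\rfloor,\qquad h=\left\lfloor\sqrt{\log k}\right\rfloor,\qquad t=2^h.$$

For large $k$, Fact 3 provides $\lambda b$ pairs $u_i,v_i\in\mathbb Z_6^h$. Let $G$ be a vector space over $\mathbb F_3$ with $\lambda^2\le|G|\le3\lambda^2$. The points are the triples

$$(z,a,y)\in\{0,1\}^h\times G^{h+1}\times\{0,1\}^b.$$

For large $k$ there are at most $k$ of them. We call $z$ the *block* of the point.

Choose $c_1,\dots,c_{\lambda b}\in G$ and $y^*\in\{0,1\}^b$ independently and uniformly. With $\chi_j(z)=(-1)^{\langle u_j,z\rangle}$, define $a(z)\in G^{h+1}$ by

$$a_0(z)=\sum_j\chi_j(z)c_j,\qquad a_r(z)=\sum_j\chi_j(z)u_{j,r}c_j\quad(r\in[h]).$$

The hidden set $T$ consists of the $t$ points $(z,a(z),y^*)$. Put $\psi_i(a)=a_0-\sum_rv_{i,r}a_r$, so that

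$$\psi_i(a(z))=\sum_j\chi_j(z)\,(1-\langle u_j,v_i\rangle)\,c_j.$$

Terms with inner product 1 or 4 vanish modulo 3. Terms with inner product 3 change sign when $z$ is replaced by $z'=z+v_i\bmod2$. Therefore

$$\psi_i(a(z))+\psi_i(a(z'))=2\chi_i(z)c_i. \tag{2}$$

There are $\lambda b$ rounds, grouped into $b$ stages of $\lambda$ rounds. In stage $\beta$, a point is *current* if its string $y$ agrees with $y^*$ in the first $\beta-1$ bits. Round $i$ divides the blocks into the $t/2$ pairs $z,z'$. For each pair it presents $2^\lambda$ challenges. Each challenge uses a fresh uniform subset $C\subseteq G$ and consists of

- the current points $(z,a,y)$ with $\psi_i(a)\in C$, and
- the current points $(z',a,y)$ with $2\chi_i(z)c_i-\psi_i(a)\notin C$.

By (2), $T$ hits every challenge. Their number is at most $\lambda2^\lambda bt\le\omega t$.

Call a pair *light* if, at the start of the round, the algorithm owns at most $\lambda$ current points in its two blocks. These points are independent of $c_i$. They produce at most $\lambda^2/4$ sums $\psi_i(a)+\psi_i(a')$ with one point from each block. With probability at least $3/4$, none of these sums is $2\chi_i(z)c_i$. In that event, each challenge of the pair independently avoids all these points with probability at least $2^{-\lambda}$. Thus a light pair forces a new purchase in its blocks with probability at least $\frac34(1-1/e)>\frac13$.

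Let $S$ be the total number of purchases. A point bought in stage $\beta$ is current in stage $\beta+j$ with probability at most $2^{-j}$. It is therefore owned and current in at most $2\lambda$ rounds in expectation. It follows that, over all rounds, the expected number of pairs that are not light is at most $2\,\mathbb ES$. Hence

$$\mathbb ES\ge\tfrac13\left(\lambda bt/2-2\,\mathbb ES\right),$$

and $\mathbb ES\ge\lambda bt/10$. Lemma 3.1(iii) gives $R(k,\omega)\ge\lambda b/60$. ∎

## 4. ALGORITHMS

We begin with a rounding procedure for weighted instances. We then establish the two terms of (1).

### 4.1. *Weighted Write-Back Paging*

**THEOREM 4.1.** *For weighted write-back paging with $s_p\le\omega\ell_p$, there are*

(i) *a randomized polynomial-time off-line algorithm with expected ratio $\ln\omega+3\ln\ln(\omega+2)+O(1)$, and*

(ii) *a randomized $O(\log k\log(2\omega))$-competitive on-line algorithm.*

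As in [2], we scale up a fractional schedule, round each page independently, and repair shortages by weight class. The danger is that a repaired page may be requested again and again while the fractional schedule pays almost nothing. We avoid this by making the repairs into a second fractional solution, whose movement is a tiny multiple of the movement of the first.

A *fractional schedule* specifies the absent fraction $y_p(t)$ and the clean fraction $x_p(t)$ of each page after step $t$. It satisfies $0\le y_p\le x_p\le1$ and $\sum_py_p\ge M-k$, and initially $x=y=1$. A request for $p$ forces $y_p(t)=0$, and a write also forces $x_p(t)=0$. Decreasing $y_p$ costs $\ell_p$ per unit, and increasing $x_p$ costs $s_p$ per unit.

*Proof of Theorem 4.1.* Let $L=4+\lceil\ln\omega+3\ln\ln(\omega+2)\rceil$. We first round a fractional schedule of cost $F$, on line, at expected cost $(L+O(1))F$.

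*Rounding.* Choose independent uniform thresholds $\theta_p\in(0,1]$. Store $p$ whenever $Lx_p$ rises to $\theta_p$ or above. Keep out of the cache the set $A=\{p:Ly_p\ge\theta_p\}$, whose pages are clean. These stores, together with the loads of pages that leave $A$, cost at most $LF$ in expectation.

Let $c(p)=\lfloor\log\ell_p\rfloor$ be the class of $p$, and define

$$\Delta_j=\sum_{c(p)\ge j}\bigl(y_p-\mathbf 1[p\in A]\bigr),\qquad \gamma_j=\min\bigl\{1,\max\{0,L(\Delta_j-1)+2\}\bigr\}.$$

Put $u_p=Ly_p\mathbf 1[p\notin A]$ and $z_p=\gamma_{c(p)}u_p\in[0,1]$. Initially $z=0$. Apply Fact 2 to $z$, and keep the resulting set $B$ out of the cache as well. Store a page when it enters $B$. The set $B$ is disjoint from $A$, and neither contains the requested page. All other pages are cached.

To check feasibility, suppose that the shortage $d=M-k-|A|$ is at least 1. Let $j$ be the smallest integer with $\Delta_j<1-1/L$. All lighter classes have $\gamma=1$, so

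$$\sum_pz_p\ge L\sum_{c(p)<j,\ p\notin A}y_p\ge L(d-\Delta_j)\ge L(d-1)+1\ge d.$$

Hence $|B|\ge d$.

*The movement of $z$.* Since $z$ is defined for every $y\in[0,1]^M$, it suffices to consider a continuous change in one coordinate $y_q$. Call $p$ *small* if $y_p<1/L$. All other pages lie in $A$. Among the small pages of class at least $j$, let $\mu_j$ be the sum of the $y_p$, and let $N_j$ count those in $A\setminus\{q\}$.

Then $\Delta_j\le\mu_j-N_j$. So $\gamma_j$ vanishes outside the event

$$E_j=\{N_j\le\mu_j-1+2/L\},$$

which is independent of $\theta_q$ and requires $\mu_j\ge1-2/L$. The variable $N_j$ is a sum of independent indicators with mean at least $L\mu_j-1$. Therefore

$$\Pr[E_j]\le L^{\mu_j}\,\mathbb E[L^{-N_j}]\le e\,(Le^{1-L})^{\mu_j}.$$

The function $(1+\mu)(Le^{1-L})^\mu$ is decreasing, so $(1+\mu_j)\Pr[E_j]=O(Le^{-L})$.

When $y_q$ moves, only $u_q$ and the $\gamma_j$ with $j\le c(q)$ change. Each drifts at rate at most $L$. Each also jumps by at most 1 when $Ly_q$ crosses $\theta_q$, which has probability density at most $L$. The $u_p$ of class $j$ sum to at most $L\mu_j$. The expected weighted movement of $z$ per unit change in $y_q$ is thus at most

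$$2L\ell_q\Pr[E_{c(q)}]+\sum_{j\le c(q)}2^{j+1}\cdot2L\cdot L\mu_j\Pr[E_j]=O(L^3e^{-L})\,\ell_q.$$

The weighted movement of $y$ is at most $2F$. An insertion of $p$ into $B$ causes at most one store and one load, of total cost at most $(\omega+1)\ell_p$. The repairs therefore cost $O(\omega L^3e^{-L})F=O(F)$ in expectation.

*Off line.* Find an optimal fractional schedule by linear programming. In place of Fact 2, compute the cheapest sequence of sets $B_t$ that lie in the support of $z(t)$ and cover the shortages. This amounts to choosing maximal intervals on which some $z_p$ is positive. The constraint matrix has consecutive ones in its columns, so this is a minimum cost flow problem, as in [7, Section 4.2]. This proves (i).

*On line.* We use the standard multiplicative update; compare [1, 2]. On a request for $p$, set $y_p=0$, and set $x_p=0$ if the request is a write. While $\sum_qy_q<M-k$, update every page in $Q=\{q\ne p:y_q<1\}$. If $y_q<x_q$, raise $y_q$ at rate $(y_q+1/k)/\ell_q$. Otherwise raise both $x_q$ and $y_q$ at rate $(y_q+1/k)/(\ell_q+s_q)$.

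Charge for increases of $y$ instead of decreases, which changes the cost by an additive constant. Let $d=|Q|+1-k$. During the update, $\sum_Qy_q<d$, so $d\ge1$ and $|Q|/k\le d$. Cost thus accrues at rate at most $2d$. With $f(u)=\ln\frac{k+1}{ku+1}$, define

$$\Phi=\sum_{q\text{ absent in OPT}}\ell_qf(y_q)+\sum_{q\text{ clean in OPT}}s_qf(x_q).$$

Initially $\Phi=0$. Let OPT serve each request first. Its evictions and stores raise $\Phi$ by at most $\ln(k+1)\,\mathrm{OPT}$ in total, and resetting $p$ does not affect $\Phi$. At least $d$ pages of $Q$ are absent in OPT, and each lowers $\Phi$ at rate 1. Hence $F\le2\ln(k+1)\,\mathrm{OPT}$ up to an additive constant, and (ii) follows. ∎

### 4.2. *A Marking Algorithm*

We return to load cost 1 and store cost $\omega$.

**THEOREM 4.2.** $R(k,\omega)=O(\log k\cdot\log(2+\omega/\log k))$.

The algorithm chooses its absent pages at random among clean pages that have not been requested recently. It enlarges the supply of clean pages at a rate that balances stores against loads. Set

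$$K=\log(k+1),\qquad\gamma=\min\{1,K/\omega\},\qquad J=\lceil K/\omega\rceil,\qquad L=16\ln(e/\gamma).$$

Notice that $K/\omega\le\gamma J\le2K/\omega$.

We maintain an *active set* $S$, a *pool* $U\subseteq S$, and numbers $x_p\in[0,1]$. Initially $S=U=\emptyset$ and $x=1$. Write $d=|S|-k$ and $x(U)=\sum_{q\in U}x_q$. Choose independent uniform thresholds $\theta_p\in(0,1]$ and an independent random order of the pages. A request for $p$ is handled as follows.

1. Add $p$ to $S$ and remove it from $U$. If the request is a write, set $x_p=0$.
2. While $x(U)<d$, perform a *boost*. For each $q\in U$, replace $x_q$ by $\min\{1,x_q+\gamma(x_q+1/k)\}$, and store $q$ if it is dirty and $Lx_q\ge\theta_q$. Every $J$th boost ends a *phase*. At that moment, remove from $S$ the pool pages with $x_q=1$, and reset $U=S\setminus\{p\}$.
3. If $d>0$, take the $d$ pool pages with the smallest ratios $\theta_q/x_q$ and store those that are dirty. Call these stores *repairs*.
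4. Let $H$ be the first $\max\{d,0\}$ clean pool pages in the random order. Make the cache equal to $S\setminus H$.

The loop terminates, because a reset gives $|U|\ge d$ and repeated boosts drive every pool value to 1. Every page with $Lx_q\ge\theta_q$ is clean, including those that leave $S$. The schedule is therefore feasible. The evolution of $S$, $U$, and $x$ is deterministic.

*Proof of Theorem 4.2.* Within a phase $\phi$, the number $d$ does not decrease. Let $d_\phi\ge1$ be its value at the last boost. The final, unfinished phase contributes only an additive constant. We show that $\sum_\phi d_\phi\le2\,\mathrm{OPT}$ and that the expected cost is $O(KL)\sum_\phi d_\phi$, up to an additive constant.

*The optimum.* Let $\phi$ begin in step $t_0$ and end in step $t_1$. After step $t_1$, OPT lacks at least $d_\phi$ of the pages that were active at the last boost. Consider such a page $q$. If OPT evicted it during $(t_0,t_1]$, charge that eviction. Otherwise $q$ was not requested during the phase, and it received all $J$ boosts.

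If now $x_q=1$, then $q$ leaves $S$. This happens at most once for each eviction of $q$ by OPT. If $x_q<1$, then $x_q+1/k$ grew by the factor $(1+\gamma)^J\ge2^{K/\omega}$. This happens at most $\omega$ times after a write to $q$ and before the next one, and OPT has stored $q$ since that write. So each eviction is charged at most twice and each store at most $\omega$ times. Hence $\sum_\phi d_\phi\le2\,\mathrm{OPT}$.

*Stores in boosts.* A boost increases $x(U)$ by at most $\gamma(d+(k+d)/k)\le3\gamma d$. These stores cost at most $3\omega L\gamma Jd_\phi\le6KLd_\phi$ per phase in expectation.

*Repairs.* Consider the executions of rule 3 between two consecutive boosts. The pool loses at most one page per request, its values stay fixed, and $d$ does not decrease. Let $U^*$ and $d^*$ be the values at the last execution. We may assume $d^*\ge1$, and we have $x(U^*)\ge d^*$. For a pool page $q$ with $x_q>0$, let $U_q$ be the last of these pools that contains $q$. Put $g_q=x(U_q)-d^*\ge0$.

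If $q$ is repaired, then $u=\theta_q/x_q$ exceeds $L$, and fewer than $d^*$ other pages of $U_q$ have a smaller ratio. Condition on $u$, so that $x_q\le1/u$. Let $a$ count the other pages $r\in U_q$ with $x_r\ge1/u$. They have a smaller ratio almost surely, so we may assume $a<d^*$. The remaining pages have total value

$$\mu\ge d^*-a+g_q-1/u\ge(1+g_q)/2.$$

The number of them with a smaller ratio has mean $u\mu$, yet it must be at most $d^*-a-1\le\mu$. By the Chernoff bound, this has probability at most $e^{-u\mu/8}$. The density of $u$ is at most $x_q$, so

$$\Pr[q\text{ is repaired}]\le x_q\int_L^\infty e^{-u(1+g_q)/16}\,du\le16\gamma x_qe^{-g_q}.$$

The sum of $x_qe^{-g_q}$ over $U^*$ is $x(U^*)e^{d^*-x(U^*)}\le d^*$. Over the other pages it is at most $\int_0^\infty e^{-g}dg=1$. The repairs of a phase therefore cost at most $32\omega\gamma Jd_\phi\le64Kd_\phi$ in expectation.

*Loads.* A page is loaded only when it enters $S$ or leaves $H$. At most $4d_\phi$ pages leave $S$ at the end of a phase, since $x(U)\le4d_\phi$ after the last boost. This bounds the entries into $S$, up to an additive $M$. It remains to count entries into $H$.

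Condition on the thresholds. This fixes the evolution of the set $P$ of clean pool pages. Process its changes one at a time, taking $H=P$ if temporarily $|P|<d$. The start of a phase and the increments of $d$ cause at most $2d_\phi$ entries. An insertion into $P$ is a store and causes at most one entry. A deletion from $P$ at size $n$ causes an entry with probability at most $\min\{1,d_\phi/n\}$. These probabilities sum to at most the number of insertions plus

$$\sum_{n\le k+d_\phi}\min\{1,d_\phi/n\}=O(Kd_\phi).$$

Adding the three kinds of cost completes the proof. ∎

### 4.3. *An $O(\sqrt k)$-Competitive Algorithm*

**THEOREM 4.3.** $R(k,\omega)=O(\sqrt k)$, *uniformly in $\omega$.*

We use the minimax theorem to assume that the input distribution is known, and we follow the conditional law of the optimum. See [11] for a systematic use of this approach.

Identifying a page stored by OPT can take $\log k$ bits of information. We instead identify the union of the stored pages with a random set of density $\delta$, which takes only $\log(1/\delta)$ bits per page. This planting idea comes from proofs of the spread lemma, such as [14]. Writes undo stores, so the random set has to be stored again from time to time. We therefore use several sets: dense ones for old stores, and sparse ones, renewed more often, for recent stores.

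The first task is to change a guess without paying again for its random part.

**LEMMA 4.4.** *Let $\pi$ be the law of a subset of $[m]$ that contains each element independently with probability $\delta>0$. Let $P$ be the law of $T\cup W$, where $W\sim\pi$, and $T$ is independent of $W$ and has a known law. Suppose that $|T|\le\tau$ and $\tau\ge\sqrt{\delta m}$. Let $p>0$ be known, and let fixed families $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$, each of $P$-measure at least $p$, be revealed on line.*

*Given an anchor $W'\sim\pi$, a randomized procedure can always hold a member of the current family. In expectation, it adopts at most $4/p$ sets $Z$, and the sum of $|Z\setminus W'|$ over these sets is at most $68\tau/p^2$.*

*Proof.* Put $\Delta=8\tau/p$. We first claim that if $\pi(\mathcal A)\ge p/2$ and $j\ge1$, then

$$\pi\{W':|W\setminus W'|>j\Delta\text{ for all }W\in\mathcal A\}\le2^{-j}. \tag{3}$$

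Let $\mathcal B$ be the family in (3), and assume that it is nonempty. By Markov's inequality, the members of $\mathcal A$ of size at most $4\tau^2/p$ have measure at least $p/4$. For such a member $W$, the weights $\alpha=\mathbf 1_W/\sqrt{|W|}$ give $d(W,\mathcal B)\ge4j/\sqrt p$. Fact 4 yields $\pi(\mathcal B)\le(4/p)e^{-4j^2/p}\le2^{-j}$.

Let $\nu$ be the law of the pair $(T,W)$. Call a pair *alive* if its union belongs to the current family. Give every pair one bin of each rank $j\ge1$. This bin has capacity $2^{2-j}\nu(T,W)/p$ and is open to the anchors $W'$ with $|W\setminus W'|\le j\Delta$.

We move a unit of probability mass, of which $\pi(W')$ belongs to anchor $W'$. The procedure follows a random particle belonging to its anchor. Initially all mass is unplaced. Later, mass becomes unplaced when its pair ceases to be alive. Pour unplaced mass into open bins of alive pairs, always using the lowest rank in which there is room.

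At any moment, let $\mathcal A_j$ be the set of alive pairs whose bin of rank $j$ is not full. This set only shrinks. We show by induction on $j$ that $\nu(\mathcal A_j)\ge p/2$, and that the anchors that have ever found no room at rank $j$ have measure at most $2^{-j}$.

The bins of rank $j$ currently hold mass at most $2^{1-j}$. This is trivial for $j=1$ and follows from the induction hypothesis otherwise. So the alive pairs with a full bin of rank $j$ have measure at most $p/2$, which proves the first assertion. The second follows from (3), applied to the projection of $\mathcal A_j$ on $W$.

Once $j\Delta\ge m$, all bins of rank $j$ are open, so all mass can be placed. The total mass ever poured is at most the total capacity $4/p$. The expected sum of $|Z\setminus W'|$ is at most $\sum_j2^{2-j}(\tau+j\Delta)/p\le68\tau/p^2$. ∎

*Proof of Theorem 4.3.* By Theorem 4.2, we may assume $\omega\ge k^2$.

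*A known distribution.* Fix a distribution on sequences of length $n$, and an optimal schedule for each sequence. We construct an on-line algorithm with expected cost

$$O(\sqrt k)\,\mathbb E[\mathrm{OPT}]+O(k\omega), \tag{4}$$

where the constants are absolute. This suffices. For each $n$, the minimax theorem for finite games gives a randomized algorithm with the same guarantee on every sequence of length $n$. It also covers shorter sequences, since repeating the last request does not increase OPT. An algorithm is described by the countably many probabilities of its configuration histories on finite inputs. A diagonal subsequence as $n\to\infty$ therefore gives one algorithm for all lengths.

At *time* $t$, the requests $\sigma_1,\dots,\sigma_t$ are known and $\sigma_t$ is still to be served.

*Epochs and blocks.* Let $m=2k$, and let $a_0$ be the least power of two that is at least $\max\{4,\sqrt k\}$. For $i\ge1$, put

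$$a_i=\max\{1,a_02^{-i^2}\},\qquad\tau_i=2^ia_{i-1},\qquad\delta_i=4^{-i^2},\qquad p_i=\frac1{8i^2}.$$

Let $D$ be the least index with $a_D=1$, so that $D=O(\sqrt{\log k})$. Let $\pi_i$ be the product measure of density $\delta_i$ on subsets of $[m]$. We have $\tau_i\ge\sqrt{\delta_im}$ and $a_{i-1}/a_i\le4^i$.

Time is divided into consecutive *ticks*, defined below. Each starts when the previous one ends, and some may have length zero. An *epoch* consists of $a_0$ ticks. It is cut off early if the input ends, or if the pending request would write the $(m+1)$st distinct page written in the epoch. Within an epoch, each successive group of $a_i$ ticks is a *block of level* $i$. Number the pages written in an epoch in order of their first write. To *store* a subset of $[m]$ means to store the dirty pages that bear those numbers.

We define the ticks inductively, so that their endpoints depend only on the requests seen so far. Consider a tick that starts at time $s$. Let $s_0\le\dots\le s_D=s$ be the starting times of the blocks that contain it.

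*Guesses.* A *guess* is a tuple $(z_1,\dots,z_D)$ of subsets of $[m]$. Its *virtual dirty pages* are those that would be dirty if we stored everything at $s_0$, stored $z_i$ at $s_i$ for each $i$, and stored nothing else. The guess has *failed* by time $t$ if no schedule, from any initial cache, serves $\sigma_s,\dots,\sigma_t$ with at most $\omega$ loads while keeping all virtual dirty pages cached.

Let $T_i$ be the set of numbers of the pages that OPT stores during $(s_{i-1},s_i]$, ignoring pages not yet numbered. If this set has more than $\tau_i$ elements, we say that it *overflows*, and we set $T_i=\emptyset$. For each block of level $i$, draw $W_i\sim\pi_i$ independently of everything else, and put $Z_i=T_i\cup W_i$. The tuple $(Z_1,\dots,Z_D)$ is the *true guess*. The algorithm does not see it.

For $z=(z_1,\dots,z_{i-1})$ and a time $u\ge s$, let $P_{z,u}$ be the law of $Z_i$ given $\sigma_1,\dots,\sigma_u$ and $(Z_1,\dots,Z_{i-1})=z$. If this condition has probability zero, use $\pi_i$. Since $W_i$ is independent of $T_i$ and of the condition, $P_{z,u}$ has the form required by Lemma 4.4.

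*Rounds.* We define when a tuple *started at* $u$ *expires*, by downward induction on its length.

- A tuple of length $D$ expires at the first time $t\ge u$ by which it has failed.
- A tuple $z$ of length $i-1<D$ goes through eight consecutive *rounds of level* $i$, the first starting at $u$. It expires when the eighth ends. In a round that starts at $v$, a set $z_i$ is *alive* as long as $(z,z_i)$, started at $v$, has not expired. The round ends at the first time $t\ge v$ when the alive sets have $P_{z,v}$-measure at most $p_i$.

The tick ends when the empty tuple, started at $s$, expires. This completes the induction. No guess has failed at time $s_0$, so each epoch serves at least one request.

*The algorithm.* At the start of an epoch, store all dirty pages. At the start of each block of level $i\ge1$, draw a fresh anchor $W_i'\sim\pi_i$ and store it.

Maintain a guess in which each $z_i$ is alive in the current round of $(z_1,\dots,z_{i-1})$, updating the levels in increasing order. Whenever that round changes or that prefix is adopted anew, begin a new *session* of level $i$. In a session, simulate Lemma 4.4 for the current round from its beginning, with anchor $W_i'$. Adopt as $z_i$ the set now held by the procedure, and then its successive replacements. On each adoption, store $z_i\setminus W_i'$.

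Every element of $z_i$ has thus been stored at time $s_i$ or later. Hence the actual dirty pages are among the virtual dirty pages of a guess that has not failed. Between adoptions, keep all dirty pages cached and run the marking algorithm in the other slots. Restart it whenever a new page becomes dirty, which happens at most $k$ times. The schedule showing that the guess has not failed also keeps these pages cached. By Fact 1, we therefore make $O((\omega+k^2)\log k)=O(\omega\log k)$ expected loads per adoption at level $D$.

*The cost of an epoch.* Fix the input, and hence all ticks. The sessions of level $i$ are determined by the choices at levels $1,\dots,i-1$, so they are independent of $W_i'$. A tick has at most eight sessions of level 1. Each adoption at level $i-1$ gives rise to at most eight sessions of level $i$.

By Lemma 4.4, the expected numbers of sessions and of adoptions at level $i$ in a tick are at most

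$$\prod_{j\le i}\frac{32}{p_j}=2^{O(i\log(i+1))}.$$

The expected number of stores caused by adoptions in a tick is therefore at most

$$\sum_{i\le D}2^{O(i\log(i+1))}\tau_i=a_0\sum_{i\le D}2^{O(i\log(i+1))-(i-1)^2}=O(\sqrt k).$$

The loads of a tick cost $2^{O(D\log(D+1))}\omega\log k=O(\omega\sqrt k)$ in expectation. The anchors of an epoch have expected total size at most $\sum_i2^{i^2}\delta_im=O(k)$. Hence an epoch costs $O(k\omega)$ in expectation.

*Good ticks.* Call a tick from $s$ to $s'$ *good* if none of its sets $T_i$ overflows and, during $(s,s']$, OPT makes no store and at most $\omega$ loads. In a good tick, every virtual dirty page of the true guess is dirty in OPT. Indeed, a store by OPT after the page's last write would lie in some $(s_{i-1},s_i]$, and the page would then belong to $T_i$. So OPT itself shows that the true guess has not failed by time $s'$.

An overflow at level $i$ requires more than $2^ia_{i-1}$ stores in a block of at most $a_{i-1}$ ticks. Summing over $i$, the number of ticks with an overflow is at most the number of stores by OPT. In all, at most $2\,\mathrm{OPT}/\omega$ ticks are not good.

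*Informative rounds.* The *true rounds* of level 1 are the rounds of the empty tuple. If a true round of level $i<D$ starts at $u$, its children are the rounds of $(Z_1,\dots,Z_i)$ started at $u$. These are the true rounds of level $i+1$. They are cut off when their parent stops, and all rounds are cut off when the epoch stops.

A true round is *complete* if it ends by its own rule no later than its cutoff. A complete round of level $i$ is *informative* if $Z_i$ is alive at its end. If a complete round of level $i<D$ is not informative, then all eight of its children are complete. In a good tick, every complete round of level $D$ is informative.

Give weight $8^{-i}$ to each round of level $i$. It follows that a good tick that is not cut off contains informative rounds of total weight at least 1.

Fix a block of level $i$. Let $P_t$ be the law of its set $Z_i$ given $\sigma_1,\dots,\sigma_t$ and $Z_1,\dots,Z_{i-1}$. This is a martingale. The true rounds of level $i$ in the block are nonoverlapping intervals whose endpoints are stopping times for the same information.

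Write KL for relative entropy, with natural logarithms. The inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$, applied to an indicator, gives

$$Q(\mathcal F)\le\mathrm{KL}(Q\|P)+2P(\mathcal F).$$

For a true round from $u$ to $v$, take $\mathcal F$ to be the family alive at $v$. Given the information at time $v$, the round is informative with probability at most $\mathrm{KL}(P_v\|P_u)+2p_i$. The martingale property gives

$$\mathbb E\,\mathrm{KL}(P_v\|P_u)=\mathbb E\,\mathrm{KL}(P_v\|\pi_i)-\mathbb E\,\mathrm{KL}(P_u\|\pi_i).$$

The same identity shows that the gaps between rounds contribute nonnegative increments. Summed over the block, these terms are therefore at most

$$\mathbb E\,\mathrm{KL}(P_n\|\pi_i)=\mathbb E|T_i|\ln(1/\delta_i).$$

The equality holds because the whole input determines $T_i$, and $P_n$ is $\pi_i$ conditioned on containing $T_i$.

Let $X$ be the total number of ticks. Each tick has at most $8^i$ true rounds of level $i$. Each store by OPT contributes to $T_i$ in at most $4^i$ blocks of level $i$. The expected total weight of informative rounds is thus at most

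$$\sum_i8^{-i}\left(4^i\,i^2\ln4\cdot\frac{\mathbb E[\mathrm{OPT}]}\omega+2p_i8^i\,\mathbb EX\right)\le O\left(\frac{\mathbb E[\mathrm{OPT}]}\omega\right)+\frac12\,\mathbb EX.$$

*The number of epochs.* Let $Y$ be the number of epochs. At most $Y$ ticks are cut off, and at most $2\,\mathrm{OPT}/\omega$ are not good. Every other tick contributes weight at least 1. Hence

$$\mathbb EX\le O(\mathbb E[\mathrm{OPT}]/\omega)+2\,\mathbb EY.$$

Every epoch but the last either has $a_0$ ticks or writes $2k$ distinct pages. In the latter case, OPT makes at least $k$ stores in it. So

$$Y\le X/a_0+\mathrm{OPT}/(k\omega)+1.$$

Since $a_0\ge\max\{4,\sqrt k\}$, the last two inequalities give

$$\mathbb EY=O\left(\frac{\mathbb E[\mathrm{OPT}]}{\omega\sqrt k}+1\right).$$

Multiplying by the cost $O(k\omega)$ of an epoch proves (4). ∎
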